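\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\late}{\mathrm{late}}
\newcommand{\Rb}{R_{\mathrm{bandit}}}
\newcommand{\Rs}{R_{\mathrm{stop}}}
\newcommand{\pb}{\textsc{Pandora's Box}}
\newcommand{\mssc}{\textsc{MSSC}}
\newcommand{\msscL}{\textsc{Min Sum Set Cover}}

\title{The Minimax Regret of Online Min Sum Set Cover\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

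\begin{document}
\maketitle

In online \msscL{}, the $0/\infty$ case of online \pb{}, a learner searches
$n$ boxes for a zero in each of $T$ rounds. It pays for every box it opens and
competes with the best fixed search order. Gergatsouli and Tzamos studied the
bandit version, where only opened boxes are observed, and obtained a $T^{2/3}$
rate by occasionally opening every box.

We show that this form of exploration is optimal for regret against the best
order, even with unlimited computation and i.i.d.\ scenarios. The minimax
regret is $\Theta(n^{4/3}T^{2/3})$ whenever $n\le T\le\mathrm{poly}(n)$, and
no algorithm guarantees $2^{o(n)}T^{2/3-\gamma}$ for a constant $\gamma>0$. In
contrast, $\widetilde O(n^{3/2}\sqrt T)$ is achievable with full information
or with independent boxes. We also show that the extra openings are
indispensable: a learner that must stop at its first zero has regret
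$\Omega(nT)$ on every polynomial horizon.

\section{Introduction}\label{sec:intro}

Weitzman's \pb{} problem~\cite{Wei79} models search when information is
costly. A searcher inspects boxes one at a time, and pays for its inspections
and for the smallest value it finds. When every value is $0$ or $\infty$, the
only decision is the order of inspection, and the problem becomes \msscL{}
(\mssc)~\cite{FLT04}.

Gergatsouli and Tzamos~\cite{GT22} study these problems online, with an
adversary filling the boxes anew in each of $T$ rounds. In their \emph{bandit
setting} the learner sees only the boxes it opens. Their algorithm opens all
boxes in a few random rounds and learns from those rounds alone. This turns
the $\sqrt T$ rate of the full information setting into $T^{2/3}$.

There are good reasons to suspect that this is wasteful. An ordinary round
reveals the learner's own loss, a zero, and all the boxes that preceded it. If
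the boxes are independent, such feedback is enough for regret
$\widetilde O(\mathrm{poly}(n)\sqrt T)$~\cite{GKSW24,AGN24,HG26}. Moreover,
for each fixed $n$ the regret is $O(\sqrt T)$, since the $n!$ orders can be
treated as the arms of a bandit. In particular, no example of constant size
can prove a $T^{2/3}$ lower bound.

In this work we show that, nevertheless, the feedback from ordinary rounds
improves the worst-case regret by only a constant factor on any polynomial
horizon.

\subsection{Our Results}

We measure total regret against the best fixed order and place no limit on
computation. For the \textbf{bandit setting} (Section~\ref{sec:bandit}) we
prove the following.
\begin{itemize}
\item For every constant $\kappa$ and $n\le T\le n^\kappa$, the minimax regret
  is $\Theta(n^{4/3}T^{2/3})$. The bounds match up to a constant depending
  only on $\kappa$.
\item The minimax regret is $n^{4/3}T^{2/3-o(1)}$ for all $n\le T\le2^{o(n)}$.
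  This range is best possible, since $2^{O(n)}\sqrt T$ is achievable.
\item For small $\eta\ge1/\mathrm{poly}(n)$, staying within a factor $1+\eta$
  of the best order requires an additive loss of $\Omega(n^2/\eta^2)$. With
  full information, $O(n^2\log n/\eta)$ suffices.
\end{itemize}
We then consider learners that \textbf{stop at the first zero}
(Section~\ref{sec:stop}). Their regret is $\Omega(nT)$ on polynomial horizons,
so they must lose a multiplicative factor for purely statistical reasons. All
our lower bounds use i.i.d.\ scenarios. Our upper bound rests on an optimal
algorithm for the \textbf{full information} setting (Section~\ref{sec:full}).

The main lower bound is proved in three steps.
\begin{enumerate}
\item We hide $\Theta(n)$ signs in a weak parity bias among $r$ zeros. An
  order must be correlated with the signs to be near-optimal, but seeing one
  or two of the zeros says almost nothing about them.
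\item We make every way of seeing more zeros cost $\Omega(n)$ regret. This
  needs a second group of boxes, without which a learner could explore
  cheaply in the rounds where its first zero happens to come late.
\item We show that a learner with too few such observations learns essentially
  nothing. It is not enough to show that it misses most of the signs, because
  partial knowledge would make the free feedback informative.
\end{enumerate}

\subsection{Comparison with Previous Work}

The closest work is~\cite{GT22}, whose model and exploration scheme we use.
Their algorithms run in polynomial time, so their $T^{2/3}$ bound is for a
convex relaxation, which is then rounded at the loss of a constant factor.
They ask how much can be gained with unlimited computation. We determine the
answer for \mssc{}. Our lower bounds concern exact and nearly exact regret,
and do not restrict algorithms that give up a large constant factor. To our
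knowledge, the best previous lower bound for this problem was
$\Omega(n^{3/2}\sqrt T)$, which holds with full information and one zero per
round~\cite{Ail14}.

Lower bounds are known for several neighboring problems.
\begin{itemize}
\item Ranking with top-1 feedback~\cite{CT15} and sequential
  testing~\cite{CK25} have $T^{2/3}$ lower bounds on instances of constant
  size. As noted above, \mssc{} has no such instances.
\item Tajdini, Jain and Jamieson~\cite{TJJ24} prove a $T^{2/3}$ lower bound
  for submodular bandits that also disappears for very large $T$. They raise a
  general submodular function on a few individual sets, and their learner sees
  one noisy value per round. In our problem the costs of all orders must come
  from one distribution over scenarios, and the learner may inspect as much of
  a scenario as it likes.
\item Simchowitz, Jamieson and Recht~\cite{SJR16} hide the best $k$-subset of
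  Bernoulli arms by making its members $(k-1)$-wise independent. Our use of
  parity is in the same spirit. We spread the hidden structure over
  $\Theta(n)$ boxes, and allow the learner to buy further observations.
\end{itemize}

\subsection{Related Work}

Offline, the best polynomial-time ratio for \mssc{} is $4$ unless
$\mathrm P=\mathrm{NP}$~\cite{FLT04}. The same ratio holds for correlated
\pb{}~\cite{BHZ25}, a problem introduced in~\cite{CGT20}. Efficient online
algorithms for \mssc{} appear in~\cite{SG08,FLPS20}. Gatmiry et
al.~\cite{GKSW24} rule out sublinear regret for adversarial \pb{} with general
values, even with full information. This does not apply to \mssc{}.

Our upper bound combines two known tools, chaining over experts~\cite{CL99}
and label-efficient prediction~\cite{CLS05}. Our hard distribution is a form
of planted noisy XOR~\cite{FPV15}, and we analyze it with the second moment
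method used for spiked tensors~\cite{MRZ15,PWB20}. Truncated likelihood ratios
were used against adaptive queries in~\cite{SER18,RHJR24}. Here we must
control cheap and expensive observations together, and the learner chooses
between them in the middle of a round.

\section{Preliminaries}\label{sec:prelims}

Let $\mathcal A(t)$ be the cost of algorithm $\mathcal A$ in round $t$, and
let $\opt$ be the total cost of the best fixed order in hindsight. The
\textbf{$\alpha$-approximate regret} of $\mathcal A$ is
\[
  \E\Big[\sum_{t=1}^T\mathcal A(t)-\alpha\,\opt\Big],
\]
and its \textbf{regret} is the case $\alpha=1$. Dividing by $T$ gives the
average regret used in~\cite{GT22}. We write $\log$ for the base-$2$
logarithm, and make no attempt to optimize constants.

\subsection{Problem Definitions}

A \emph{scenario} is a nonempty set $S\subseteq[n]$. The boxes in $S$ have
value $0$ and are called \emph{zeros}; the others have value $\infty$. An
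order $\pi$ has loss $\ell(\pi,S)=\min\{s:\pi(s)\in S\}$. An oblivious
adversary picks $S_1,\dots,S_T$, and $\opt=\min_\pi\sum_t\ell(\pi,S_t)$.

In round $t$ the algorithm opens boxes adaptively, sees their values, and pays
$1$ for each. It cannot end the round before it has found a zero. It may be
randomized and may know $T$.

\paragraph{Different settings.}
\begin{itemize}
\item \textbf{Full information}: $S_t$ is revealed for free after round $t$.
\item \textbf{Bandit}: only opened boxes are observed, and the algorithm may
  keep opening boxes after finding a zero. The minimax regret is $\Rb(n,T)$.
\item \textbf{Stopping at the first zero}: only opened boxes are observed, and
  the round ends at the first zero. The minimax regret is $\Rs(n,T)$.
\end{itemize}

\subsection{Reductions}\label{sec:reductions}

An algorithm for $n'\ge n$ boxes can be run on $n$ boxes by simulating $n'-n$
boxes that are never zeros. This does not increase its cost and does not
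change $\opt$. We may therefore round $n$ up in upper bounds and down in lower
bounds.

Lower bounds in the bandit setting also apply to \pb{} with bounded values. If
$\infty$ is replaced by $n$, then accepting the value $n$ is never cheaper
than continuing until a zero is found.

\section{Full Information Setting}\label{sec:full}

Exponential weights over all orders has regret $O(n^{3/2}\sqrt{T\log n})$. To
get matching bounds later, we first remove the logarithm.

Let $n=2^h$. We arrange the orders in a tree whose nodes at level $j$ are the
ordered partitions of the boxes into $2^j$ blocks of equal size. A child is
obtained by splitting every block into a first and a second half. Every node
has at most $2^n$ children, and the leaves are the orders.

\begin{algorithm}[ht]
\caption{Exponential weights on the tree of orders}\label{algo:tree}
\KwIn{a parameter $\lambda>0$}
Give every node weight $1$\;
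\For{each round $t$}{
  Walk from the root to a leaf, choosing children in proportion to their
  weights, and play that order\;
  Observe $S_t$. For each node $v$, let $\ell_t(v)$ be the expected loss on
  $S_t$ of such a walk started at $v$\;
  For each $j$ and each node $v$ at level $j+1$, multiply the weight of $v$ by
  $\exp(-\lambda2^j\ell_t(v)/n)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:full}
For every sequence of $M$ scenarios and every order $\pi$,
Algorithm~\ref{algo:tree} satisfies
\[
  \sum_{t=1}^M\big(\ell_t(\mathrm{root})-\ell(\pi,S_t)\big)
  \le\frac{2n^2}{\lambda}+\frac{\lambda nM}{4}.
\]
\end{theorem}

The proof is in Appendix~\ref{apn:full}. Taking $\lambda=\sqrt{8n/T}$ gives
regret $O(n^{3/2}\sqrt T)$, matching~\cite{Ail14}.

\section{Bandit Setting}\label{sec:bandit}

We start with the upper bound, which explores by opening all boxes as
in~\cite{GT22}.

\begin{theorem}\label{thm:upper}
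For all $n$ and $T$, $\Rb(n,T)\le7n^{4/3}T^{2/3}$.
\end{theorem}

\begin{proof}
Suppose first that $n$ is a power of two. If $T\le n$, the regret is at most
$nT\le n^{4/3}T^{2/3}$. Otherwise let $p=(n/T)^{1/3}$ and
$\lambda=\sqrt{8n/(pT)}$. In each round, independently with probability $p$,
open all boxes and update Algorithm~\ref{algo:tree}. In the other rounds, play
an order drawn by Algorithm~\ref{algo:tree} and make no update.

Apply Theorem~\ref{thm:full} to the explored rounds and take expectations. The
coin of round $t$ is independent of the current weights, so for every $\pi$,
\[
  p\cdot\E\sum_{t=1}^T\big(\ell_t(\mathrm{root})-\ell(\pi,S_t)\big)
  \le\frac{2n^2}{\lambda}+\frac{\lambda npT}{4}=n^{3/2}\sqrt{2pT}.
\]
Exploration adds at most $pnT$, so the regret is at most
$(1+\sqrt2)n^{4/3}T^{2/3}$. Rounding $n$ up to a power of two loses a factor
of at most $2^{4/3}$.
\end{proof}

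Our main result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Let $r$ be a positive even integer and suppose that
\begin{equation}\label{eq:range}
  n\le T\le\Big(\frac{n}{2^{13}r}\Big)^{r/24}.
\end{equation}
For every bandit algorithm there is a distribution over scenarios with at most
$r+1$ zeros such that, on $T$ independent draws from it, the regret is at
least $2^{-3r-10}\,n^{4/3}T^{2/3}$.
\end{theorem}

\subsection{The Hard Instance}\label{sec:instance}

Condition~\eqref{eq:range} implies $n\ge2^{13}r$ and $r>24$. Let
$N=16\lfloor n/32\rfloor$, so that $n/4\le N\le n/2$ and $N\ge8r$. By
Section~\ref{sec:reductions} we may work with $2N$ boxes. We divide them into
two groups $A$ and $B$ of size $N$.

Split $A$ into $N/2$ pairs, and give each pair the signs $(+1,-1)$ or
$(-1,+1)$ uniformly and independently. Call the result
$\sigma\in\{\pm1\}^A$. For $Y\subseteq A$ and $y\in A^r$, write
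\[
  \sigma(Y)=\sum_{i\in Y}\sigma_i,\qquad
  \chi_\sigma(y)=\prod_{j=1}^r\sigma_{y_j}.
\]
Note that $\sigma(A)=0$. Fix $\eps\in(0,1/2]$, and let $\beta=2^{-r}$ and
$q=1/(1+\beta)$. A scenario from the distribution $\mathcal D_\sigma$ is drawn
as follows.
\begin{enumerate}
\item A uniformly random box $z\in B$ is a zero.
\item Independently, the round is \emph{active} with probability $q$. In that
  case we draw $y\in A^r$ with probability $N^{-r}(1-\eps\chi_\sigma(y))$, and
  $y_1,\dots,y_r$ are also zeros.
\end{enumerate}
Let $\cost_\sigma(\pi)$ be the expected loss of $\pi$ under
$\mathcal D_\sigma$, and let $\opt_\sigma=\min_\pi\cost_\sigma(\pi)$.

A good order searches part of $A$, leaving only boxes of one sign, and then
turns to $B$. Two quantities measure how an order $\pi$ differs from this. Let
$a_b$ be the number of boxes of $A$ that precede the $b$-th box of $B$. Let
$U_s$ be the set of boxes of $A$ outside the first $s$ positions, and let
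$b_s$ be the number of boxes of $B$ inside them. Define
\[
  \late(\pi)=\frac{|\{b:a_b\ge7N/8\}|}{N},\qquad
  \Gamma_\sigma(\pi)=\sum_{s=0}^{2N-1}\Big(1-\frac{b_s}N\Big)
  \Big(\frac{\sigma(U_s)}N\Big)^r .
\]

\begin{lemma}[Cost of an order]\label{lem:cost}
If $\Gamma_\sigma(\pi)\le4^{-r}N/4$, then
\[
  \cost_\sigma(\pi)-\opt_\sigma\ge2^{-r-5}N\cdot\late(\pi)+\eps4^{-r}N/8 .
\]
\end{lemma}

The proof is a calculation, given in Appendix~\ref{apn:bandit}.

We will bound the regret on average over $\sigma$, so we may fix a
deterministic algorithm that never opens a box twice in a round. Given the
past, let $\pi_t$ be the order it follows in round $t$ for as long as it sees
no zero. Its cost is $\ell(\pi_t,S_t)+K_t$, where $K_t$ is the number of boxes
opened after the first zero. Put
\[
  \Delta_t=\cost_\sigma(\pi_t)-\opt_\sigma+\E[K_t\mid\sigma,\text{past}]\ge0,
  \qquad \mathcal R=\E\sum_{t=1}^T\Delta_t .
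\]
Since $\E[\opt\mid\sigma]\le T\cdot\opt_\sigma$, the regret averaged over
$\sigma$ is at least $\mathcal R$.

\subsection{Separating Cheap and Expensive Observations}\label{sec:sim}

We generate each round in two stages, without changing the distribution of
what the algorithm sees or pays.

\paragraph{Stage 1.} Draw a scenario from $\mathcal D_\sigma$ and run the
algorithm until one of the following holds:
\begin{enumerate}
\item[(i)] it ends the round;
\item[(ii)] it has opened two zeros in $A$;
\item[(iii)] it has opened $15N/16$ boxes of $A$.
\end{enumerate}
The round is \emph{deep} if (ii) or (iii) holds. The \emph{view} $V$ consists
of $z$, the bit saying whether the round is active, and the list of pairs
$(i,\min\{j:y_j=i\})$ for the zeros $i\in A$ opened so far. The coordinates
$j$ in this list are called \emph{pinned}. There are at most two of them.

Given the past, the view determines the run of Stage~1. A tuple $y$ produces a
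given active view exactly when the following conditions hold:
\begin{itemize}
\item no $y_j$ equals an opened box that is not in the list;
\item for each listed pair $(i,j)$, we have $y_j=i$ and $y_{j'}\ne i$ for all
  $j'<j$.
\end{itemize}
These tuples form a product set $Y_1\times\dots\times Y_r$. If $j$ is pinned,
$Y_j$ is a single box. Otherwise $Y_j$ contains every unopened box of $A$, so
$|Y_j|\ge N/16$. The same description holds at every moment of Stage~1.

\paragraph{Stage 2.} If the round is deep and active, we forget the unpinned
coordinates of $y$ and redraw them by rejection sampling. Let $J$ be the set
of unpinned coordinates. One \emph{oracle call} returns a tuple $y\in A^r$
that agrees with the pinned coordinates, each such tuple having probability
$N^{-|J|}(1-\eps\chi_\sigma(y))$. These probabilities sum to one because
$\sigma(A)=0$. We call the oracle until $y\in Y_1\times\dots\times Y_r$.

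The accepted tuple has exactly the conditional distribution of $y$ given $V$,
and the algorithm finishes the round on it. In a deep inactive round, the
algorithm finishes on the scenario $\{z\}$.

\medskip
The \emph{transcript} is the sequence of all views and oracle replies,
including rejected ones. We call its entries \emph{steps}. It determines
everything the algorithm sees. Let $\PP_\sigma$ be its law given $\sigma$. Let
$\PP_0$ be its law when the same algorithm faces the instance with $\eps$
replaced by $0$; this law does not depend on $\sigma$. For two sign vectors
$\sigma,\sigma'$ we write $\rho=\langle\sigma,\sigma'\rangle/N$.

\begin{lemma}[One step]\label{lem:step}
Condition on a prefix of the transcript. The law of the next step under
$\PP_\sigma$ has density $1-\eps g_\sigma$ with respect to its law under
$\PP_0$, where $|g_\sigma|\le1$ and $\E_0[g_\sigma]=0$. Moreover:
\begin{enumerate}
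\item[(a)] If the step is an oracle reply, then
  $|\E_0[g_\sigma g_{\sigma'}]|\le\rho^2$.
\item[(b)] If the step is a view, then
  $\E_0[g_\sigma^2]\le\sum_{Y\subseteq A}w_Y(\sigma(Y)/N)^r$, where the
  weights $w_Y\ge0$ depend only on the prefix and have sum at most $N^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an oracle reply, $g_\sigma=\chi_\sigma(y)$. Under $\PP_0$ the unpinned
coordinates are independent and uniform, so
$\E_0[g_\sigma g_{\sigma'}]=\pm\rho^{|J|}$. Since $|J|\ge r-2\ge2$, this gives
(a).

For an inactive view, $g_\sigma=0$. For an active view,
\[
  \PP_0(V)=\frac qN\prod_{j=1}^r\frac{|Y_j|}N,\qquad
  g_\sigma(V)=\prod_{j=1}^r\frac{\sigma(Y_j)}{|Y_j|}.
\]
Since $|g_\sigma|\le1$ and $r$ is even, the AM--GM inequality gives
\[
  \E_0[g_\sigma^2]\le\E_0|g_\sigma|
  =\sum_{V\text{ active}}\frac qN\prod_{j=1}^r\frac{|\sigma(Y_j)|}N
  \le\sum_{V\text{ active}}\frac1{Nr}\sum_{j=1}^r
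  \Big(\frac{\sigma(Y_j)}N\Big)^r .
\]
For each of the $N$ values of $z$ there are at most $1+Nr+(Nr)^2\le N^4$
active views, which gives (b). In all cases $\E_0[g_\sigma]=0$, because
$1-\eps g_\sigma$ is a probability density.
\end{proof}

We next single out the rounds in which the algorithm knows enough about
$\sigma$ either to play well or to learn from its view.

\begin{definition}[Informed round]
Round $t$ is \emph{informed} if $\Gamma_\sigma(\pi_t)>4^{-r}N/4$, or if its
view $V_t$ satisfies $\E_0[g_\sigma(V_t)^2\mid\text{past}]>1/T$. This depends
only on $\sigma$ and the transcript before round $t$. Let $\tau$ be the first
informed round, with $\tau=T+1$ if there is none. Let $C$ be the number of
oracle calls before round $\tau$.
\end{definition}

\begin{lemma}[Oracle calls cost regret]\label{lem:calls}
$\E[C]\le2^{5r+6}\,\mathcal R/N$.
\end{lemma}

\begin{proof}
Condition on $\sigma$ and on a past for which round $t$ is not informed. We
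first bound the probability that the round is deep.

With probability $1-\late(\pi_t)$, fewer than $7N/8$ boxes of $A$ precede $z$
in $\pi_t$. In that case (iii) forces $K_t\ge N/16$. By Markov's inequality,
(iii) has probability at most $\late(\pi_t)+16\,\E[K_t]/N$.

For (ii), consider any opening of a box of $A$ in Stage~1 of an active round.
Given the view so far, $y$ lies in a product set whose unpinned factors have
size at least $N/16$, and its pinned coordinates are at other boxes. Its
density with respect to the uniform law on this set is at most
$(1+\eps)/(1-\eps)\le3$. So the box is a zero with conditional probability at
most $48r/N$. Event (ii) requires such a success after the first zero, so it
has probability at most $48r\,\E[K_t]/N$.

Since $16+48r\le2^{r+5}$, Lemma~\ref{lem:cost} gives
\[
  \PP(\text{round $t$ is deep})
  \le\late(\pi_t)+2^{r+5}\,\E[K_t]/N\le2^{r+5}\Delta_t/N .
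\]
Each oracle call is accepted with probability at least
$(1-\eps)16^{-r}\ge2^{-4r-1}$. The expected number of calls in round $t$ is
therefore at most $2^{5r+6}\Delta_t/N$. Summing over $t<\tau$ and using
$\Delta_t\ge0$ for the other rounds proves the lemma.
\end{proof}

\subsection{Bounding the Information}\label{sec:info}

The central lemma says that, without $\Omega(N/\eps^2)$ oracle calls, the
algorithm is unlikely to have even one informed round.

\begin{lemma}\label{lem:info}
Let $m=N/(16\eps^2)$. Over the choice of $\sigma$ and of the transcript from
$\PP_\sigma$,
\[
  \PP(\tau\le T\text{ and }C\le m)\le1/4 .
\]
\end{lemma}

\begin{proof}
Fix $t\le T$. Let $G_t(\sigma)$ be the event that no round before $t$ is
informed and that those rounds make at most $m$ oracle calls. Let
$L_\sigma=\prod(1-\eps g_\sigma)$, with the product over the steps before
round $t$. This is the likelihood ratio of that part of the transcript. Put
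$W_\sigma=L_\sigma\one_{G_t(\sigma)}$.

\medskip\noindent\textbf{Step 1: the second moment.} We claim that for all
$\sigma,\sigma'$,
\begin{equation}\label{eq:second}
  \E_0[W_\sigma W_{\sigma'}]\le\exp(1+N\rho^2/16).
\end{equation}
Let $M_k$ be the product, over the first $k$ steps, of
\[
  \frac{(1-\eps g_\sigma)(1-\eps g_{\sigma'})}
       {1+\eps^2\,\E_0[g_\sigma g_{\sigma'}\mid\text{previous steps}]} .
\]
The denominator is positive, and by Lemma~\ref{lem:step} it is the conditional
mean of the numerator. So $M_k$ is a nonnegative martingale under $\PP_0$. Let
$\nu$ be the minimum of $t-1+\lfloor m\rfloor$ and the number of steps before
round $t$. This is a bounded stopping time, so $\E_0[M_\nu]=1$.

On $G_t(\sigma)\cap G_t(\sigma')$, the first $\nu$ steps are exactly the steps
before round $t$. Each of the $t-1$ views has denominator at most
$1+\eps^2/T$, by Cauchy--Schwarz, since its round is informed for neither sign
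vector. Each of the at most $m$ oracle replies has denominator at most
$1+\eps^2\rho^2$, by Lemma~\ref{lem:step}(a). Hence
$W_\sigma W_{\sigma'}\le M_\nu\exp(1+m\eps^2\rho^2)$, which
proves~\eqref{eq:second}.

\medskip\noindent\textbf{Step 2: averaging over the signs.} For independent
$\sigma$ and $\sigma'$, the overlap $\rho$ is the average of $N/2$ independent
uniform signs. So $\E\,e^{\theta\rho}\le e^{\theta^2/N}$ for all $\theta$.
With $\xi$ a standard Gaussian,
\[
  \E\,e^{N\rho^2/8}=\E\,e^{\xi\rho\sqrt N/2}\le\E\,e^{\xi^2/4}=\sqrt2 .
\]
Also
$\rho^r\le(r/2)!\,(16/N)^{r/2}e^{N\rho^2/16}\le(8r/N)^{r/2}e^{N\rho^2/16}$.
Together with~\eqref{eq:second}, this gives
\begin{equation}\label{eq:mu}
  \E_{\sigma,\sigma'}\E_0[W_\sigma W_{\sigma'}\rho^r]
  \le e\sqrt2\,(8r/N)^{r/2}\le\mu^2,
  \qquad\text{where }\mu=2(8r/N)^{r/4}.
\end{equation}

\medskip\noindent\textbf{Step 3: no set chosen by the algorithm is correlated
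with $\sigma$.} Fix the transcript before round $t$. For every $Y\subseteq A$,
Cauchy--Schwarz gives
\begin{align*}
  \E_\sigma[W_\sigma\,\sigma(Y)^r]
  &=\sum_{y\in Y^r}\E_\sigma[W_\sigma\chi_\sigma(y)]
  \le N^{r/2}\Big(\sum_{y\in A^r}
     \big(\E_\sigma[W_\sigma\chi_\sigma(y)]\big)^2\Big)^{1/2}\\
  &=N^r\big(\E_{\sigma,\sigma'}[W_\sigma W_{\sigma'}\rho^r]\big)^{1/2}.
\end{align*}
The right-hand side does not depend on $Y$. Now let $w_Y\ge0$ be any weights
determined by the transcript before round $t$, with sum at most $\Lambda$.
Changing measure from $\PP_\sigma$ to $\PP_0$, and then using Jensen's
inequality and~\eqref{eq:mu}, we get
\begin{equation}\label{eq:overlap}
  \E\Big[\one_{G_t(\sigma)}\sum_Yw_Y\Big(\frac{\sigma(Y)}N\Big)^r\Big]
  =\E_0\sum_Yw_Y\,\E_\sigma\Big[W_\sigma\Big(\frac{\sigma(Y)}N\Big)^r\Big]
  \le\Lambda\mu .
\end{equation}

\medskip\noindent\textbf{Step 4: a union bound.} Inequality~\eqref{eq:overlap}
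applies to $\Gamma_\sigma(\pi_t)$ with $\Lambda=2N$. By
Lemma~\ref{lem:step}(b), it applies to
$\E_0[g_\sigma(V_t)^2\mid\text{past}]$ with $\Lambda=N^4$. The event
$\{\tau=t,\ C\le m\}$ says that $G_t(\sigma)$ holds and round $t$ is informed.
By Markov's inequality and $2N\le T$,
\[
  \PP(\tau=t,\ C\le m)\le(8\cdot4^r+TN^4)\,\mu\le4^rT^5\mu/8 .
\]
Summing over $t$, and using $N\ge n/4$ and~\eqref{eq:range},
\[
  \PP(\tau\le T,\ C\le m)\le\frac{T^6}4\Big(\frac{2^{11}r}N\Big)^{r/4}
  \le\frac{T^6}4\Big(\frac{2^{13}r}n\Big)^{r/4}\le\frac14 . \qedhere
\]
\end{proof}

\subsection{Bounding the Regret}

The three lemmas on costs, oracle calls and information now combine into the
lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\E[C]\ge m/4$, then Lemma~\ref{lem:calls} gives
$\mathcal R\ge2^{-5r-12}N^2/\eps^2$.

Otherwise $\PP(C>m)\le1/4$. By Lemma~\ref{lem:info}, with probability at least
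$1/2$ no round is informed. On that event Lemma~\ref{lem:cost} gives
$\Delta_t\ge\eps4^{-r}N/8$ for every $t$, so $\mathcal R\ge2^{-2r-4}\eps NT$.

Take $\eps=2^{-r-3}(N/T)^{1/3}\le1/2$. In both cases
\[
  \mathcal R\ge2^{-3r-7}N^{4/3}T^{2/3}\ge2^{-3r-10}n^{4/3}T^{2/3}.
\]
This bounds the regret averaged over $\sigma$ for every deterministic
algorithm, and hence for every randomized one. Some $\sigma$ attains at least
the average.
\end{proof}

Choosing $r$ according to the horizon gives the following corollary, proved in
Appendix~\ref{apn:bandit}.

\begin{corollary}[Minimax regret, bandit setting]\label{cor:bandit}
Let $\kappa\ge1$ and $\gamma>0$ be constants, and let $n$ be sufficiently
large.
\begin{itemize}
\item If $T\ge n$ and $x=n/\log T\ge2^{50}$, then
  $\Rb(n,T)\ge2^{-10}n^{4/3}T^{2/3-150/\log x}$.
\item If $n\le T\le n^\kappa$, then $\Rb(n,T)=\Theta(n^{4/3}T^{2/3})$.
\item No algorithm has regret $2^{o(n)}T^{2/3-\gamma}$ for all $n$ and $T$.
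\item There is $c>0$, depending only on $\kappa$, such that for
  $n^{-\kappa}\le\eta\le c$ every algorithm has $(1+\eta)$-approximate regret
  $\Omega(n^2/\eta^2)$ on some sequence of length $\Theta(n/\eta^3)$.
\end{itemize}
\end{corollary}

The exponent of $\eta$ is tight: since $\opt\ge T$, Theorem~\ref{thm:upper}
gives $(1+\eta)$-approximate regret at most
$7n^{4/3}T^{2/3}-\eta T=O(n^4/\eta^2)$. With full information, the standard
small-loss bound for exponential weights~\cite{CL06} gives
$O(n^2\log n/\eta)$.

\begin{remark}
The range~\eqref{eq:range} is optimal up to the constant in the exponent. For
a linear bandit in dimension $d$ with $K$ actions and losses in $[-1,1]$,
regret $O(\sqrt{dT\log K})$ is achievable~\cite{BCK12}. The loss $\ell(\pi,S)$
is linear in a space with one coordinate per scenario, and there are
$d=(n/r)^{O(r)}$ scenarios with at most $r+1$ zeros. This gives regret
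$O(n^{3/2}\sqrt{dT\log n})$, which falls below the bound of
Theorem~\ref{thm:lower} at some $T=(n/r)^{O(r)}$. For arbitrary scenarios
$d\le2^n$, so the regret is at most $2^{O(n)}\sqrt T$.
\end{remark}

\section{Stopping at the First Zero}\label{sec:stop}

We now remove the option of opening boxes after a zero. This is the natural
model when a user scans a ranked list and leaves at the first relevant item.
The learner still observes its own loss, and can still explore by playing bad
orders. The same instance shows that this is not enough.

\begin{theorem}\label{thm:stop}
If $r$ is even and~\eqref{eq:range} holds, then $\Rs(n,T)\ge2^{-2r-7}nT$, even
for i.i.d.\ scenarios with at most $r+1$ zeros.
\end{theorem}

\begin{proof}
Use the instance of Section~\ref{sec:instance} with $\eps=1/2$. Run Stage~1
until the algorithm ends the round, and omit Stage~2. A view pins at most one
coordinate, and the tuples that produce it still form a product set. The bound
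$|Y_j|\ge N/16$ may fail, but the proofs of Lemmas~\ref{lem:step}
and~\ref{lem:info} do not use it.

Since $C=0$, Lemma~\ref{lem:info} shows that with probability at least $3/4$
no round is informed. By Lemma~\ref{lem:cost},
$\mathcal R\ge\frac34\cdot T\cdot4^{-r}N/16\ge2^{-2r-7}nT$.
\end{proof}

Choosing $r$ and $T$ as in the proof of Corollary~\ref{cor:bandit}, and using
$\opt\le nT$, we obtain the following.

\begin{corollary}[Minimax regret, stopping at the first zero]
Let $\kappa\ge1$ and $\gamma>0$ be constants, and let $n$ be sufficiently
large.
\begin{itemize}
\item If $n\le T\le n^\kappa$, then $\Rs(n,T)=\Theta(nT)$. The
  $(1+c)$-approximate regret is also $\Omega(nT)$, for some $c>0$ depending
  only on $\kappa$.
\item No algorithm has regret $2^{o(n)}T^{1-\gamma}$ for all $n$ and $T$.
\end{itemize}
\end{corollary}

\begin{thebibliography}{GKSW24}
\small
\bibitem[AGN24]{AGN24} A.~Agarwal, R.~Ghuge, and V.~Nagarajan. Semi-bandit
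learning for monotone stochastic optimization. \emph{FOCS}, 2024.

\bibitem[Ail14]{Ail14} N.~Ailon. Improved bounds for online learning over the
permutahedron and other ranking polytopes. \emph{AISTATS}, 2014.

\bibitem[BCK12]{BCK12} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards
minimax policies for online linear optimization with bandit feedback.
\emph{COLT}, 2012.

\bibitem[BHZ25]{BHZ25} N.~Bansal, Z.~Huang, and Z.~Zhu. Optimal
4-approximation for the correlated Pandora's problem. arXiv:2509.17029, 2025.

\bibitem[CGT$^+$20]{CGT20} S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos, and
R.~Zhang. Pandora's box with correlations: Learning and approximation.
\emph{FOCS}, 2020.

\bibitem[CK25]{CK25} Q.~Chen and R.~Al Kontar. Online learning of optimal
sequential testing policies. arXiv:2509.03707, 2025.

\bibitem[CL99]{CL99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of
individual sequences. \emph{Annals of Statistics}, 1999.

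\bibitem[CL06]{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction,
Learning, and Games}. Cambridge University Press, 2006.

\bibitem[CLS05]{CLS05} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing
regret with label efficient prediction. \emph{IEEE Transactions on Information
Theory}, 2005.

\bibitem[CT15]{CT15} S.~Chaudhuri and A.~Tewari. Online ranking with top-1
feedback. \emph{AISTATS}, 2015.

\bibitem[FLPS20]{FLPS20} D.~Fotakis, T.~Lianeas, G.~Piliouras, and
S.~Skoulakis. Efficient online learning of optimal rankings: Dimensionality
reduction via gradient descent. \emph{NeurIPS}, 2020.

\bibitem[FLT04]{FLT04} U.~Feige, L.~Lov\'asz, and P.~Tetali. Approximating min
sum set cover. \emph{Algorithmica}, 2004.

\bibitem[FPV15]{FPV15} V.~Feldman, W.~Perkins, and S.~Vempala. On the
complexity of random satisfiability problems with planted solutions.
\emph{STOC}, 2015.

\bibitem[GKSW24]{GKSW24} K.~Gatmiry, T.~Kesselheim, S.~Singla, and Y.~Wang.
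Bandit algorithms for prophet inequality and Pandora's box. \emph{SODA}, 2024.

\bibitem[GT22]{GT22} E.~Gergatsouli and C.~Tzamos. Online learning for min sum
set cover and Pandora's box. \emph{ICML}, 2022. arXiv:2202.04870.

\bibitem[HG26]{HG26} T.~Hu and R.~Ghuge. Near-optimal regret bounds for
monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320,
2026.

\bibitem[MRZ15]{MRZ15} A.~Montanari, D.~Reichman, and O.~Zeitouni. On the
limitation of spectral methods: From the Gaussian hidden clique problem to
rank-one perturbations of Gaussian tensors. \emph{NeurIPS}, 2015.

\bibitem[PWB20]{PWB20} A.~Perry, A.~Wein, and A.~Bandeira. Statistical limits
of spiked tensor models. \emph{Annales de l'Institut Henri Poincar\'e,
Probabilit\'es et Statistiques}, 2020.

\bibitem[RHJR24]{RHJR24} N.~Rajaraman, Y.~Han, J.~Jiao, and K.~Ramchandran.
Statistical complexity and optimal algorithms for nonlinear ridge bandits.
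\emph{Annals of Statistics}, 2024.

\bibitem[SER18]{SER18} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law.
\emph{STOC}, 2018.

\bibitem[SG08]{SG08} M.~Streeter and D.~Golovin. An online algorithm for
maximizing submodular functions. \emph{NeurIPS}, 2008.

\bibitem[SJR16]{SJR16} M.~Simchowitz, K.~Jamieson, and B.~Recht. Best-of-$K$
bandits. \emph{COLT}, 2016.

\bibitem[TJJ24]{TJJ24} A.~Tajdini, L.~Jain, and K.~Jamieson. Nearly minimax
optimal submodular maximization with bandit feedback. \emph{NeurIPS}, 2024.

\bibitem[Wei79]{Wei79} M.~Weitzman. Optimal search for the best alternative.
\emph{Econometrica}, 1979.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:full}}\label{apn:full}

We use the following standard bound~\cite[Theorem~2.2]{CL06}. Suppose that in
each of $M$ rounds the losses of $K$ experts lie in an interval of length $D$.
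Then exponential weights with rate $\theta$ has regret at most
$(\ln K)/\theta+\theta D^2M/8$.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $v_0,\dots,v_h$ be the path from the root to $\pi$. All orders below $v_j$
find their first zero in the same block of $v_j$. Their losses therefore lie
in an interval of length $n2^{-j}$, and so do the losses of the children of
$v_j$.

The node $v_j$ runs exponential weights over at most $2^n$ children with rate
$\lambda2^j/n$, and $\ell_t(v_j)$ is the weighted average of their losses.
Hence
\[
  \sum_{t=1}^M\big(\ell_t(v_j)-\ell_t(v_{j+1})\big)
  \le n2^{-j}\Big(\frac n\lambda+\frac{\lambda M}8\Big).
\]
Summing over $j=0,\dots,h-1$ proves the theorem.
\end{proof}

\section{Proofs from Section~\ref{sec:bandit}}\label{apn:bandit}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Since $1-q=q\beta$, the first $s$ boxes of $\pi$ contain no zero with
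probability
\[
  \Big(1-\frac{b_s}N\Big)\,q\Big[\beta+\Big(\frac{|U_s|}N\Big)^r
  -\eps\Big(\frac{\sigma(U_s)}N\Big)^r\Big].
\]
Summing over $s$ gives
\begin{equation}\label{eq:split}
  \cost_\sigma(\pi)=\cost_0(\pi)-\eps q\,\Gamma_\sigma(\pi),
\end{equation}
where $\cost_0$ is the expected loss when $\eps=0$.

\medskip\noindent\textbf{Step 1: a formula for $\cost_0$.} For
$0\le a\le N$, let
\[
  Q(a)=q\big(\beta+(1-a/N)^r\big),\qquad
  F(a)=\sum_{i=0}^{a-1}Q(i)+\frac{N+1}2\,Q(a).
\]
When $\eps=0$, the $(i+1)$-th box of $A$ is opened with probability
$Q(i)\,|\{b:a_b>i\}|/N$. The $b$-th box of $B$ is opened with probability
$Q(a_b)(N-b+1)/N$. Therefore
\begin{equation}\label{eq:null}
  \cost_0(\pi)=\frac1N\sum_{b=1}^N
  \Big[\sum_{i=0}^{a_b-1}Q(i)+(N-b+1)\,Q(a_b)\Big]
  \ge\frac1N\sum_{b=1}^NF(a_b).
\end{equation}
The last step is Chebyshev's sum inequality, which applies because $N-b+1$ and
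$Q(a_b)$ are both nonincreasing in $b$. It is an equality when all $a_b$ are
equal.

\medskip\noindent\textbf{Step 2: the shape of $F$.} For $a<N$ and $u=1-a/N$,
\[
  \frac{F(a+1)-F(a)}q=\beta+u^r-\frac{N+1}2\big(u^r-(u-1/N)^r\big).
\]
Suppose $u\ge1/2$. By Bernoulli's inequality and $N\ge8r$,
\[
  u^r-(u-1/N)^r\ge\frac rN(u-1/N)^{r-1}
  \ge\frac rN\,u^{r-1}\Big(1-\frac{2r}N\Big)\ge\frac{3r}{4N}\,u^{r-1}.
\]
Since $\beta+u^r\le2u^{r-1}$ and $3r/8>2$, the increment of $F$ is negative.

Suppose instead $u\le1/4$. The subtracted term is then at most
$ru^{r-1}\le r4^{1-r}\le\beta/2$. So the increment of $F$ is at least
$q\beta/2\ge\beta/4$.

It follows that $F$ attains its minimum $F^*$ at some $a^*\in[N/2,3N/4]$, and
that $F(a)\ge F^*+\beta N/32$ for $a\ge7N/8$. By~\eqref{eq:split}
and~\eqref{eq:null}, every order with $\Gamma_\sigma(\pi)\le4^{-r}N/4$
satisfies
\begin{equation}\label{eq:alg}
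  \cost_\sigma(\pi)\ge F^*+2^{-r-5}N\cdot\late(\pi)-\eps q\,4^{-r}N/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: a good order.} Choose a set $U\subseteq A$ of
$N-a^*$ boxes of sign $+1$. This is possible because $N-a^*\le N/2$. Let
$\pi^*$ open $A\setminus U$, then $B$, then $U$. All its $a_b$ equal $a^*$, so
$\cost_0(\pi^*)=F^*$.

Since $r$ is even, every term of $\Gamma_\sigma(\pi^*)$ is nonnegative. The
terms with $a^*\le s<a^*+N$ have $U_s=U$, and $\sigma(U)\ge N/4$. Hence
$\Gamma_\sigma(\pi^*)\ge4^{-r}(N+1)/2$, and
\[
  \opt_\sigma\le F^*-\eps q\,4^{-r}N/2 .
\]
Subtracting this from~\eqref{eq:alg} and using $q\ge1/2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
For the first item, take $r=2\lceil24\log T/\log x\rceil$. Since
$2^{50}\le x\le T$,
\[
  \frac{48\log T}{\log x}\le r\le\frac{50\log T}{\log x}\le\log T .
\]
Thus $n/(2^{13}r)\ge x/2^{13}\ge\sqrt x$ and $x^{r/48}\ge T$,
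so~\eqref{eq:range} holds. Theorem~\ref{thm:lower} applies, and
$2^{-3r}\ge T^{-150/\log x}$.

For the second item, $T\le n^\kappa$ gives $x\ge\sqrt n\ge2^{50}$ for large
$n$. Then $r\le100\kappa$, and Theorem~\ref{thm:lower} matches
Theorem~\ref{thm:upper} up to a constant.

For the third item, fix a constant $x_0\ge2^{50}$ with
$150/\log x_0\le\gamma/2$, and take $T=2^{\lfloor n/x_0\rfloor}$. By the first
item, the regret exceeds $T^{2/3-\gamma}$ by a factor
$\Omega(T^{\gamma/2})=2^{\Omega(n)}$.

For the last item, choose $c\in(0,1]$ such that
$\Rb(n,T)\ge2c\,n^{4/3}T^{2/3}$ for $n\le T\le n^{3\kappa+1}$. The horizon
$T=\lfloor n(c/\eta)^3\rfloor$ lies in this range, and
$\eta\,\opt\le\eta nT\le c\,n^{4/3}T^{2/3}$. The $(1+\eta)$-approximate regret
on a worst-case sequence is therefore at least
$c\,n^{4/3}T^{2/3}=\Omega(n^2/\eta^2)$.
\end{proof}

\end{document}
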